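\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{{\cal F}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\e}{{\bf e}}
\newcommand{\ab}{{\bf a}}
\newcommand{\bb}{{\bf b}}
\newcommand{\db}{{\bf d}}
\newcommand{\gb}{{\bf g}}
\newcommand{\ob}{{\bf o}}
\newcommand{\ub}{{\bf u}}
\newcommand{\vb}{{\bf v}}
\newcommand{\zero}{{\bf 0}}
\newcommand{\tb}{\boldsymbol\theta}
\newcommand{\xib}{\boldsymbol\xi}
\newcommand{\cone}{\operatorname{cone}}
\def\trt{^{\scriptscriptstyle T}}

\title{Random Partitions in Parallel Decomposition Algorithms for SVMs Training: the Price of the Coupling Constraints}
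\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dual of the SVM training problem has bounds and one equality constraint. If the blocks of a decomposition algorithm are composed at random, this constraint costs a factor $n$, the number of variables, in the known guarantees, and $m$ equality constraints cost a factor $n^m$. We replace these factors by quantities that do not depend on $n$. With random blocks of size $p$, a suitable proximal term and the origin as starting point, the expected error of the SVM dual falls below $\varepsilon Cn$ within $O(\log(1/\varepsilon)+1/(p\varepsilon)+LC/\varepsilon)$ passes over the variables. Here $C$ is the penalty parameter and $L$ bounds the curvature on the variables moved in one iteration. The middle term is necessary for large $n$.

We also treat smooth convex problems with bounds and $m$ equality constraints, under a Slater-type condition that sets the scale of the error. For fixed $m$, $p>m$ and curvature, and constraint columns of unit norm, the worst-case number of passes is $\Theta(\varepsilon^{-m})$. Blocks of size of order $m\log(2m)/\varepsilon$ restore the bound of the uncoupled problem, and this order is sharp. The main tool is an explicit decomposition of a feasible direction into directions with at most $m+1$ nonzero components, with weights given by determinants.
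\end{abstract}

\noindent\textbf{Keywords.} Decomposition Algorithm, Support Vector Machine, Parallel Computing, Random Coordinate Descent, Coupling Constraints

\section{Introduction}

Training a Support Vector Machine (SVM) on $n$ samples with labels $\y\in\{-1,1\}^n$ and positive semidefinite kernel matrix $K$ amounts to solving
\begin{equation}\label{eq:svm}
\min_{\x}\ f(\x):=\tfrac12\x\trt Q\x-\e\trt\x,\qquad \y\trt\x=0,\qquad \zero\le\x\le C\e,
\end{equation}
where $Q_{rs}=y_ry_sK_{rs}$, $C>0$ and $\e$ is the vector of ones. The optimal value $f^*$ lies in $[-Cn,0]$, and $-f^*/(Cn)$ is the minimal regularized average hinge loss. We therefore measure errors in units of $Cn$.

Large instances are solved by decomposition methods, which update a few variables at a time \cite{Platt,Joachims}. Manno, Palagi and Sagratella \cite{MPS} proposed a parallel scheme in which several processes optimize disjoint blocks and their steps are added up. The equality constraint makes the composition of the blocks critical: a fixed partition can stall at a Nash equilibrium of the processes that does not solve \eqref{eq:svm}. The analysis in \cite{MPS} is asymptotic. It requires, at bounded intervals, a block whose step is comparable to that of the most violating pair. Its authors point out the cost of the gradient information used to find such a block, and they suggest composing the blocks at random. The question we study is how much is lost by doing so.

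The existing theory indicates a large loss. Let an \emph{epoch} be a group of iterations that selects $n$ variables in total.
\begin{itemize}
\item Without the equality constraint, random selection needs a number of epochs that does not grow with $n$, for given $C$ and curvature \cite{SSZ,RT}. Random pairs are also efficient when there is an equality constraint but no bounds \cite{NNG}.
\item With both kinds of constraints, rate certifying pairs reach error $\varepsilon Cn$ in $O(\log(1/\varepsilon)+C/\varepsilon)$ epochs if $K_{rr}\le1$ \cite{Hush,LS}. Their selection uses the whole gradient.
\item For random pairs, Necoara and Patrascu \cite{NP} bound the expected error after $k$ iterations by $O(n^2LR^2/k)$, where $L$ is a curvature bound and $R$ is the radius of the initial level set. If a fixed fraction of the samples are bounded support vectors, then $R^2$ is of order $C^2n$ and this gives $O(nLC/\varepsilon)$ epochs. With $m$ equality constraints their factor $n$ becomes $n^m$.
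\end{itemize}
The same extra factor $n$ appears in the linear rate of \cite{SS}, and it has been used as an argument for greedy selection \cite{Ramesh}. Almost cyclic methods \cite{Cristofari,AC} avoid the whole gradient, but their pairs share one variable and do not form a partition.

In this work we show that the loss depends on the block size and on the accuracy, and not on $n$. Suppose that each iteration uses $q$ disjoint random blocks of size $p$, and let $L$ bound the curvature of $f$ along directions with $pq$ nonzero components. Our results are the following.
\begin{enumerate}[(1)]
\item For every instance of \eqref{eq:svm}, starting from the origin, the expected error is at most $\varepsilon Cn$ after
$$O\Big(\log\frac1\varepsilon+\frac1{p\varepsilon}+\frac{LC}{\varepsilon}\Big)$$
epochs (Corollary \ref{co:svm}). The first and third terms form the usual bound for the problem without the equality constraint. The second one cannot be improved when $n$ is large (Theorem \ref{th:lower}). In particular, for $K_{rr}\le1$ and $C\ge1$, random pairs match the guarantee of rate certifying pairs up to a constant.
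\item For a smooth convex function with bounds and $m$ equality constraints whose columns have unit norm, under the Slater-type condition \eqref{eq:G}, the worst-case number of epochs is $\Theta(\varepsilon^{-m})$ for fixed $m$, $p>m$ and curvature (Theorems \ref{th:main} and \ref{th:lower}). No rule that composes the blocks independently of the objective has a better exponent.
\item Under the same condition, blocks of size $c\,m\log(2m)/\varepsilon$, with $c$ an absolute constant, give the bound of the uncoupled problem. With blocks of size at most $m\log m/(16\varepsilon)$, as many as $e^{\sqrt m}/4$ epochs can be necessary. If some feasible point is uniformly away from the bounds, a reformulation removes all dependence on the conditioning of the constraint matrix (Corollary \ref{co:any}).
\end{enumerate}
To the best of our knowledge, these are the first bounds for uniformly random blocks, with both bounds and equality constraints, that lose no power of $n$.

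The analyses in \cite{TY,NP} split the direction to a solution into at most $n$ sparse feasible directions, following Rockafellar \cite{Rock}. A small random block rarely contains one of them. We instead spread the direction over many sparse directions with explicit weights. The identity behind these weights (Proposition \ref{pr:identity}) extends the fact that the number of arborescences of an Eulerian digraph does not depend on the root \cite{BEST}. Invariance statements of this kind are known for zonotopes \cite{LP}, and we include a proof of the version we need. We also use Lewis' normalization \cite{Lewis}. Splitting and sampling according to this normalization is an established technique for subspaces of $L_1$ \cite{Tal,CP}, and the truncation in the proof of Theorem \ref{th:large} is in the spirit of \cite{LV}.

Section \ref{sec:prel} collects the preliminary results and Section \ref{sec:alg} describes the algorithm. Section \ref{sec:analysis} reduces its analysis to a geometric property, which is established in Section \ref{sec:construction}. Sections \ref{sec:global} and \ref{sec:lower} contain the upper and lower complexity bounds. Section \ref{sec:practical} discusses some realizations.

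\paragraph{Notation}
Vectors are boldface, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_0$ counts nonzero components. Logarithms are natural. For vectors $\vb_j\in\R^m$ and a set $B$ of indices, $\cone\vb_B$ is the cone generated by $\{\vb_j:j\in B\}$. If $|B|=m$, then $|\det\vb_B|$ is the absolute value of the determinant of these vectors. We put $\vb\vb\trt/\|\vb\|=0$ for $\vb=\zero$. Expectations involving $S$ refer to a uniformly random subset $S\subseteq\{1,\dots,n\}$ of cardinality $p$.

\section{Depth and Preliminary Results}\label{sec:prel}

We consider the problem
\begin{equation}\label{eq:problem}
\min_{\x\in\F}f(\x),\qquad \F:=\{\x\in\R^n:\ A\x=\bb,\ \zero\le\x\le\e\}\ne\emptyset,
\end{equation}
where $A\in\R^{m\times n}$, $m\ge1$, is scaled so that its columns satisfy $\|\ab_i\|\le1$. The function $f$ is convex and differentiable, $\x^*$ is a solution and $f^*=f(\x^*)$. We fix integers $p\ge m+1$ and $q\ge1$ with $pq\le n$, and assume that $L\ge0$ satisfies
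\begin{equation}\label{eq:L}
f(\x+\db)\le f(\x)+\nabla f(\x)\trt\db+\tfrac L2\|\db\|^2\qquad\text{if }\x,\x+\db\in\F,\ \|\db\|_0\le pq .
\end{equation}
Problem \eqref{eq:svm} takes this form, with $m=1$, once its variables are divided by $C$.

\begin{definition}[Depth]
The depth of a point $\z\in\F$ is
$$\rho(\z):=\frac mn\,\lambda_{\min}\Big(\sum_{i=1}^n\min\{z_i,1-z_i\}\,\frac{\ab_i\ab_i\trt}{\|\ab_i\|}\Big).$$
\end{definition}
The depth is concave and nonnegative on $\F$, and taking traces gives $\rho(\z)\le1/2$. For $A=\y\trt$ it is the average distance of the components of $\z$ from their nearest bound. A point can thus have positive depth with most of its components on the bounds.

\begin{lemma}[Lewis \cite{Lewis}]\label{le:lewis}
Let finitely many vectors $\vb_j\in\R^m$ satisfy $\sum_j\vb_j\vb_j\trt/\|\vb_j\|\succeq\mu I$ with $\mu>0$. There is a symmetric matrix $H\succ0$ such that the vectors $\ub_j:=H^{-1}\vb_j$ satisfy
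\begin{equation}\label{eq:lewis}
\sum_j\frac{\ub_j\ub_j\trt}{\|\ub_j\|}=I,\qquad\sum_j\|\ub_j\|=m .
\end{equation}
Moreover, $\lambda_{\min}(H)\ge\mu$ and $\lambda_{\max}(H)\ge\frac1m\sum_j\|\vb_j\|$.
\end{lemma}
\begin{proof}
Maximize $\det X$ over the compact set of matrices with $\sum_j\|X\vb_j\|\le m$. The Lagrange condition is \eqref{eq:lewis} for the vectors $X\vb_j$. It is invariant under orthogonal maps, so by polar decomposition we may take $X=H^{-1}\succ0$. Let $\xib$ be a unit eigenvector of $H$ for $\sigma=\lambda_{\min}(H)$. Since $\|\ub_j\|\le\|\vb_j\|/\sigma$, summing over the nonzero vectors gives
$$\sigma^2=\|H\xib\|^2=\sum_j\frac{(\vb_j\trt\xib)^2}{\|\ub_j\|}\ge\sigma\sum_j\frac{(\vb_j\trt\xib)^2}{\|\vb_j\|}\ge\sigma\mu .$$
Finally, $\sum_j\|\vb_j\|\le\lambda_{\max}(H)\sum_j\|\ub_j\|=m\lambda_{\max}(H)$.
\end{proof}

Next we split a zero sum of vectors into zero sums of $m+1$ terms. For $m=1$, pair every positive number $v_j$ with every negative number $v_l$ through the relation $|v_l|v_j+|v_j|v_l=0$. When these relations are added, each nonzero number receives the same total coefficient $\frac12\sum_j|v_j|$. The same happens in every dimension.

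\begin{proposition}\label{pr:identity}
Let $J$ be finite, $|J|\ge m+1$, and let $\vb_j\in\R^m$ satisfy $\sum_{j\in J}\vb_j=\zero$. There are a family $\cal T$ of $(m+1)$-subsets of $J$ and a number $D(\vb)$ such that
\begin{enumerate}[\rm(a)]
\item $\sum_{j\in T}|\det\vb_{T\setminus j}|\,\vb_j=\zero$ for every $T\in\cal T$;
\item $\sum_{T\in{\cal T}:\,T\ni j}|\det\vb_{T\setminus j}|=D(\vb)$ for every $j\in J$;
\item $D(\vb)=\sum_{|B|=m}|\det\vb_B|\,\Pr(\xib\in\cone\vb_B)$ for every random vector $\xib$ that has a density.
\end{enumerate}
\end{proposition}
\begin{proof}
Suppose first that any $m$ of the vectors are linearly independent, and let
$$\Phi(\xib):=\sum_{|B|=m:\ \xib\in\cone\vb_B}|\det\vb_B| .$$
Call $\cone\vb_W$ a wall if $|W|=m-1$. The function $\Phi$ is locally constant off the walls, and distinct walls span distinct hyperplanes. Any two points off these hyperplanes are joined by a polygonal path that crosses them transversally, one at a time, and never at a relative boundary point of a wall. A crossing outside the wall does not change $\Phi$. At a crossing inside $\cone\vb_W$, the path leaves the cones $\cone\vb_{W\cup j}$ with $\vb_j$ on one side of the hyperplane and enters those with $\vb_j$ on the other side. The jump of $\Phi$ is therefore
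$$\pm\sum_{j\notin W}\det(\vb_W,\vb_j)=\pm\det\Big(\vb_W,\sum_{j\in J}\vb_j\Big)=0 .$$
Hence $\Phi$ has a single value $D(\vb)$ off the walls, which gives (c).

Let $\cal T$ consist of the $(m+1)$-subsets whose vectors have a linear dependence with positive coefficients. Cramer's rule gives (a). By the independence assumption, $-\vb_j$ lies on no wall, and $-\vb_j\in\cone\vb_B$ if and only if $j\notin B$ and $B\cup j\in\cal T$. So the left side of (b) is $\Phi(-\vb_j)=D(\vb)$.

Now consider the general case. Since $|J|>m$, no polynomial $\det\vb_B$ vanishes identically on the space of families with zero sum. The given family is thus a limit of zero-sum families of the kind just treated, and along a subsequence $\cal T$ is constant. Each term in (c) converges: by dominated convergence if the limit of $\det\vb_B$ is nonzero, and to zero otherwise. All three identities pass to the limit.
\end{proof}

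To use this identity we need $D(\vb)$ to be large.

\begin{proposition}\label{pr:D}
Let $\sum_j\vb_j=\zero$ and let $H$ be as in Lemma \ref{le:lewis}. Then $D(\vb)\ge2^{-m}\det H$.
\end{proposition}
\begin{proof}
Zero vectors do not contribute to (c), so we omit them. Put $w_j=\|\ub_j\|$, $\ob_j=\ub_j/w_j$ and $g_{jl}=\ob_j\trt\ob_l$. Let $\xib$ be standard Gaussian. Applying (c) to $H\xib$ gives
$$D(\vb)=\det H\sum_B|\det\ub_B|\,\Pr(\xib\in\cone\ob_B).$$
Let $Y_B=\sum g_{jl}$, summed over the ordered pairs of distinct elements of $B$. Let $t_j$ be independent absolute values of standard Gaussians, so that $\E\,t_jt_l=2/\pi$ for $j\ne l$. A change of variables and Jensen's inequality give
$$\Pr(\xib\in\cone\ob_B)=2^{-m}|\det\ob_B|\ \E\exp\Big(-\tfrac12\sum_{j,l\in B,\,j\ne l}t_jt_lg_{jl}\Big)\ge2^{-m}|\det\ob_B|\,e^{-Y_B/\pi}.$$
By \eqref{eq:lewis} and the Cauchy--Binet formula, the numbers
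$$\nu(B):=|\det\ub_B||\det\ob_B|=|\det\ob_B|^2\prod_{j\in B}w_j$$
sum to one. Under $\nu$, distinct indices $j,l$ both lie in $B$ with probability $w_jw_l(1-g_{jl}^2)$. Indeed, by Cauchy--Binet again, this probability is the coefficient of $tt'$ in $\det(I+tw_j\ob_j\ob_j\trt+t'w_l\ob_l\ob_l\trt)$. Since $g_{jj}=1$ and $\sum_j\ub_j=\zero$,
$$\E_\nu Y_B=\sum_{j,l}w_jw_l(g_{jl}-g_{jl}^3)=\Big\|\sum_j\ub_j\Big\|^2-\Big\|\sum_jw_j\,\ob_j\otimes\ob_j\otimes\ob_j\Big\|^2\le0 .$$
A second use of Jensen's inequality yields $D(\vb)\ge2^{-m}\det H\cdot\E_\nu e^{-Y_B/\pi}\ge2^{-m}\det H$.
\end{proof}

\section{A Randomized Parallel Decomposition Model}\label{sec:alg}

For $\x\in\F$ and a block $P\subseteq\{1,\dots,n\}$, the moves available to a process are
$${\cal D}(\x,P):=\{\db\in\R^n:\ d_i=0\text{ for }i\notin P,\ \ A\db=\zero,\ \ \zero\le\x+\db\le\e\}.$$
The algorithm below is the model of \cite{MPS}, stated for problem \eqref{eq:problem}, with random blocks.

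\begin{center}
\framebox{\begin{minipage}{0.9\textwidth}
\begin{center}\bf Algorithm 1: Parallel Decomposition with Random Blocks\end{center}
\begin{description}
\item[Initialization] Choose $\x^0\in\F$. Set $\tau=L$. If $q=1$, any $\tau\in[0,L]$ is allowed.
\item[For] $k=0,1,2,\dots$
\begin{description}
\item[S.1 (Blocks)] Draw $q$ disjoint blocks $P_1,\dots,P_q$ of size $p$, uniformly and independently of the past.
\item[S.2 (Parallel computation)] For $h=1,\dots,q$ compute
$$\db_h\in\arg\min\big\{f(\x^k+\db)+\tfrac\tau2\|\db\|^2:\ \db\in{\cal D}(\x^k,P_h)\big\}.$$
\item[S.3 (Direction)] Set $\db^k=\db_1+\dots+\db_q$.
\item[S.4 (Update)] Set $\x^{k+1}=\x^k+\alpha^k\db^k$, with any $\alpha^k$ such that $\x^{k+1}\in\F$ and $f(\x^{k+1})\le f(\x^k+\db^k)$.
\end{description}
\end{description}
\end{minipage}}
\end{center}

Step {\bf S.1} uses neither the objective nor the current point. Step {\bf S.2} needs derivatives only with respect to the selected variables. The blocks are disjoint, so $\x^k+\db^k\in\F$, and {\bf S.4} admits both $\alpha^k=1$ and the exact linesearch. Running $k$ iterations amounts to $kpq/n$ epochs. For problem \eqref{eq:svm}, the choice $p=2$, $q=1$, $\tau=0$ is Sequential Minimal Optimization (SMO) with random pairs.

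\section{Theoretical Analysis}\label{sec:analysis}

The role played in \cite{MPS} by descent blocks is taken here by the following property. It concerns only the feasible set.

\begin{definition}[Accessible point]
Let $U\ge1$ and $V>0$. A point $\z\in\F$ is \emph{$(U,V)$-accessible} if, for every $\x\in\F$ and every $\beta\in(0,1/U]$, one can choose $\db^S\in{\cal D}(\x,S)$ for each block $S$ of size $p$ so that
\begin{equation}\label{eq:access}
\E\,\db^S=\beta\,\frac pn\,(\z-\x),\qquad\E\|\db^S\|^2\le\beta^2pV .
\end{equation}
\end{definition}
Without equality constraints every point is $(1,1)$-accessible, as one sees by restricting $\beta(\z-\x)$ to $S$. So $U$ and $V$ measure the effect of the coupling.

\begin{theorem}\label{th:step}
Let $\{\x^k\}$ be generated by Algorithm 1. Then $f(\x^k)$ is nonincreasing. If $\z$ is $(U,V)$-accessible and $0<\beta\le1/U$, then for all $k$
\begin{equation}\label{eq:step}
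\E f(\x^{k+1})-f(\z)-\beta nLV\le\Big(1-\beta\frac{pq}n\Big)\big(\E f(\x^k)-f(\z)-\beta nLV\big).
\end{equation}
\end{theorem}
\begin{proof}
Write $\x=\x^k$ and $\gb=\nabla f(\x)$. We claim that
$$f(\x^{k+1})-f(\x)\le\sum_{h=1}^q\Big(f(\x+\db_h)-f(\x)+\frac\tau2\|\db_h\|^2\Big).$$
This is clear for $q=1$. For $\tau=L$ it follows from \eqref{eq:L}, from $\|\db^k\|^2=\sum_h\|\db_h\|^2$, and from $\gb\trt\db_h\le f(\x+\db_h)-f(\x)$. By the optimality of $\db_h$, by \eqref{eq:L} and by $\tau\le L$, we get
$$f(\x^{k+1})-f(\x)\le\sum_{h=1}^q\ \min_{\db\in{\cal D}(\x,P_h)}\big\{\gb\trt\db+L\|\db\|^2\big\}\le0 .$$
Each $P_h$ is distributed as $S$ and is independent of $\x$. Inserting the directions of \eqref{eq:access} gives
$$\E[f(\x^{k+1})\mid\x]\le f(\x)+\beta\frac{pq}n\,\gb\trt(\z-\x)+\beta^2pqLV .$$
Now use $\gb\trt(\z-\x)\le f(\z)-f(\x)$ and take expectations.
\end{proof}

\section{Construction of the Block Directions}\label{sec:construction}

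We prove that points of positive depth are accessible, with constants independent of $n$. Nothing is required of the current point, which may be a degenerate vertex. Throughout this section we fix $\x,\z\in\F$ and a number $\rho$ with $0<\rho\le\rho(\z)$.

Give each variable $i$ two \emph{items} $i+$ and $i-$, and let $J$ be the set of the $2n$ items. Define
$$\delta_{i+}:=z_i(1-x_i),\qquad\delta_{i-}:=-x_i(1-z_i),\qquad\vb_{i\pm}:=\delta_{i\pm}\,\ab_i .$$
Then $\delta_{i+}+\delta_{i-}=z_i-x_i$, so that $\sum_{j\in J}\vb_j=\zero$. The number $\ell_i:=|\delta_{i+}|+|\delta_{i-}|$ is a convex combination of $z_i$ and $1-z_i$. Hence
$$\min\{z_i,1-z_i\}\le\ell_i\le1,\qquad\sum_{j\in J}\frac{\vb_j\vb_j\trt}{\|\vb_j\|}=\sum_{i=1}^n\ell_i\frac{\ab_i\ab_i\trt}{\|\ab_i\|}\succeq\frac{n\rho}mI .$$
Put $\bar\ell=\frac1n\sum_i\ell_i\le1$. Let $H$ and $\ub_j$ be given by Lemma \ref{le:lewis}, and let $\sigma_1\ge\dots\ge\sigma_m$ be the eigenvalues of $H$. That lemma gives
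\begin{equation}\label{eq:sigma}
\sigma_m\ge n\rho/m,\qquad\text{and}\qquad\sigma_1\ge n\bar\ell/m\ \text{ if all }\|\ab_i\|=1 .
\end{equation}

Call $\tb\in\R^J$ \emph{balanced} if $\sum_j\theta_j\vb_j=\zero$. A \emph{plan} assigns to each block $S$ of size $p$ a balanced vector $\tb^S\in[0,1]^J$ supported on the items of the variables in $S$. The set $\cal K$ of the means $\E\,\tb^S$ of all plans is convex and compact. It contains the origin and consists of balanced vectors. Let ${\bf1}\in\R^J$ be the vector of ones, which is balanced.

\begin{lemma}\label{le:plan}
If $\gamma>0$ and $\gamma\frac pn{\bf1}\in\cal K$, then for every $\beta\in(0,\gamma]$ there are directions $\db^S\in{\cal D}(\x,S)$ that satisfy \eqref{eq:access} with $V=\bar\ell/\gamma$.
\end{lemma}
\begin{proof}
Take a plan with this mean and put $\tilde d^S_i=\theta^S_{i+}\delta_{i+}+\theta^S_{i-}\delta_{i-}$. Then $\tilde d_i^S\in[-x_i,1-x_i]$ and $A\tilde\db^S=\zero$, so $\tilde\db^S\in{\cal D}(\x,S)$. Its mean is $\gamma\frac pn(\z-\x)$. Since $|\tilde d^S_i|\le1$, we have $\E\|\tilde\db^S\|^2\le\E\sum_j\theta_j^S|\delta_j|=\gamma p\bar\ell$. Take $\db^S=(\beta/\gamma)\tilde\db^S$.
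\end{proof}

The next lemma shows that means need only be prescribed approximately. This will allow us to discard unfavorable blocks.

\begin{lemma}\label{le:exact}
Let $s>0$. Suppose that for every balanced $\tb\in[\frac12,\frac32]^J$ there is ${\bf k}\in\cal K$ with $\|{\bf k}/s-\tb\|_\infty\le\frac12$. Then $s{\bf1}\in\cal K$.
\end{lemma}
\begin{proof}
Otherwise some linear functional $\varphi$ on the space of balanced vectors satisfies $\varphi({\bf k}/s)<\varphi({\bf1})$ for all ${\bf k}\in\cal K$. Let $\bf r$ maximize $\varphi$ over the balanced vectors with $\|{\bf r}\|_\infty\le1$. Take the vector $\bf k$ associated with $\tb={\bf1}+{\bf r}/2$. Since ${\bf k}/s-\tb$ is balanced, $\varphi({\bf k}/s)\ge\varphi(\tb)-\varphi({\bf r})/2=\varphi({\bf1})$, a contradiction.
\end{proof}

\begin{theorem}\label{th:small}
Let $p\ge m+1$, $\rho(\z)\ge\rho>0$ and $\chi_\rho:=\max\{1,m/(p\rho)\}$. Then $\z$ is $(U,V)$-accessible with $U=V=(1200\chi_\rho)^m$. If all columns of $A$ have unit norm, one may take $V=U/\chi_\rho$.
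\end{theorem}
\begin{proof}
Fix a balanced $\tb\in[\frac12,\frac32]^J$. Apply Proposition \ref{pr:identity} to the vectors $\tilde\vb_j=\theta_j\vb_j$, and let $\cal T$ be the resulting family. Positive scaling does not change cones, so part (c) and Proposition \ref{pr:D} give
$$D(\tilde\vb)\ge2^{-m}D(\vb)\ge4^{-m}\det H .$$
For each $T\in\cal T$ choose a set $I(T)$ of exactly $m+1$ variables that includes those of the items in $T$. The probability $\varpi$ that $I(T)\subseteq S$ does not depend on $T$. Since $p-l\ge p(1-\frac l{m+1})$,
$$\varpi=\prod_{l=0}^m\frac{p-l}{n-l}\ge\Big(\frac pn\Big)^{m+1}\frac{m!}{(m+1)^m}\ge\Big(\frac pn\Big)^{m+1}e^{-m}.$$
Let $N=I+\frac pnH$, and let $X(S)$ be the sum of $\|N^{-1}\vb_j\|$ over the items of the variables in $S$. With $\Lambda=(81e/4)^m\det N$, define
$$\theta^S_j:=\frac{\theta_j}{\Lambda}\sum_{T\in{\cal T}:\ T\ni j,\ I(T)\subseteq S}|\det\tilde\vb_{T\setminus j}|\quad\text{if }X(S)\le9m,\qquad\tb^S:=\zero\quad\text{otherwise}.$$

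We check that this is a plan. It has the required support, and it is balanced by Proposition \ref{pr:identity}(a). Hadamard's inequality gives $|\det\vb_B|\le\det N\prod_{l\in B}\|N^{-1}\vb_l\|$. Hence, when $X(S)\le9m$,
$$\Lambda\theta_j^S\le\Big(\frac32\Big)^{m+1}\det N\ \frac{X(S)^m}{m!}\le\Big(\frac94\Big)^m(9e)^m\det N=\Lambda .$$

We now estimate its mean. Note that $\|N^{-1}\vb_j\|\le\min\{\|\vb_j\|,\frac np\|\ub_j\|\}$. Condition on $I(T)\subseteq S$. The variables in $I(T)$ contribute at most $m+1$ to $X(S)$. Every other variable belongs to $S$ with probability at most $p/n$, so by \eqref{eq:lewis} these variables contribute at most $m$ in expectation. As $2m+1\le3m$, Markov's inequality shows that $X(S)\le9m$ has conditional probability at least $2/3$. By Proposition \ref{pr:identity}(b),
$$\tfrac23\,s_\theta\,\theta_j\le\E\,\theta_j^S\le s_\theta\,\theta_j,\qquad\text{where }s_\theta:=\varpi D(\tilde\vb)/\Lambda .$$
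The estimates above and the inequality $t/(1+t)\ge\frac12\min\{1,t\}$ give
$$s_\theta\ge\frac pn\,(81e^2)^{-m}\prod_{l=1}^m\frac{p\sigma_l/n}{1+p\sigma_l/n}\ge\gamma\frac pn,\qquad\gamma:=1200^{-m}\prod_{l=1}^m\min\Big\{1,\frac{p\sigma_l}n\Big\}.$$
Put $s=\gamma p/n$, which does not depend on $\tb$. Multiplying the plan by $s/s_\theta\le1$, we obtain ${\bf k}\in\cal K$ with $|k_j/s-\theta_j|\le\theta_j/3\le1/2$. By Lemma \ref{le:exact}, $\gamma\frac pn{\bf1}\in\cal K$.

It remains to apply Lemma \ref{le:plan}. By \eqref{eq:sigma}, $\bar\ell/\gamma\le1/\gamma\le(1200\chi_\rho)^m$. If the columns have unit norm, then $\min\{1,p\sigma_1/n\}\ge\bar\ell$ because $p\ge m$, and so $\bar\ell/\gamma\le1200^m\chi_\rho^{m-1}$. These bounds do not depend on $\x$.
\end{proof}

For larger blocks the factor that is exponential in $m$ disappears. We use the matrix Chernoff bound \cite{Tropp} in the following form. If $M$ is a sum of independent positive semidefinite $m\times m$ matrices of norm at most $\omega$, and $\E M=I$, then $\Pr(\lambda_{\min}(M)\le\frac12)\le me^{-1/(8\omega)}$.

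\begin{theorem}\label{th:large}
There is an absolute constant $c_0$ with the following property. If $\rho(\z)\ge\rho>0$ and $p\ge c_0\,m\log(2m)/\rho$, then $\z$ is $(16,16)$-accessible.
\end{theorem}
\begin{proof}
Put $s=p/(8n)$ and $\omega=8m/(p\rho)$, so that $\omega\le8/(c_0\log(2m))$. Let $\ob_i$ be the unit vector in the direction of $H^{-1}\ab_i$ (any unit vector if $\ab_i=\zero$), and let $w_i=\|\ub_{i+}\|+\|\ub_{i-}\|$. By \eqref{eq:lewis} and \eqref{eq:sigma},
$$\sum_iw_i\ob_i\ob_i\trt=I,\qquad\sum_iw_i=m,\qquad w_i\le\frac m{n\rho}=s\omega .$$
Fix a balanced $\tb\in[\frac12,\frac32]^J$ and put $\gb_i=\theta_{i+}\ub_{i+}+\theta_{i-}\ub_{i-}$. Then $\gb_i$ is parallel to $\ob_i$, $\|\gb_i\|\le\frac32w_i$, and $\sum_i\gb_i=\zero$.

Let $S_1,S_2$ be independent random sets, each containing every variable independently with probability $s$. Say that $S_2$ \emph{absorbs} $S_1$ if there are numbers $r_i\in[-\frac14,\frac14]$ with
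$$\sum_{i\in S_2}r_iw_i\ob_i=\sum_{i\in S_1}\gb_i .$$
Let $\cal A$ be the event that $|S_1\cup S_2|\le p$ and each of the two sets absorbs the other. We claim that, if $c_0$ is large enough,
\begin{equation}\label{eq:claim}
\Pr({\cal A}\mid i_0\in S_l)\ge5/6\qquad\text{for all }i_0\text{ and }l=1,2 .
\end{equation}

The conditioning simply adds $i_0$ to one of the two sets, which remain independent. By Chebyshev's inequality, $|S_1\cup S_2|>p$ has probability at most $1/p$. By the matrix Chernoff bound, $M:=s^{-1}\sum_{i\in S_2}w_i\ob_i\ob_i\trt$ satisfies $M\succeq I/2$ except with probability $me^{-1/(8\omega)}$. Fix such a set $S_2$, and for $i\in S_2$ define
\begin{align*}
{\bf R}&=s^{-1}\sum_{h\in S_1}\gb_h,& t_i&=\ob_i\trt M^{-1}{\bf R},& t_i'&=t_i\,1_{\{|t_i|>1/8\}},\\
{\bf R}'&=s^{-1}\sum_{h\in S_2}t'_hw_h\ob_h,& t''_i&=\ob_i\trt M^{-1}{\bf R}',& r_i&=t_i-t_i'+t_i''.
\end{align*}
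Then $s^{-1}\sum_{i\in S_2}r_iw_i\ob_i={\bf R}-{\bf R}'+{\bf R}'={\bf R}$. So $S_2$ absorbs $S_1$ provided that $\max_i|t''_i|\le1/8$.

We have $\|M^{-1}\ob_i\|\le2$ and $\sum_h\gb_h=\zero$. Hence, up to a term of size at most $3\omega$ due to $i_0$, the number $t_i$ is a sum of independent centered variables that are bounded by $3\omega$ and have total variance at most $9\omega$. Let $\zeta=1/(144\omega)$, which is at least $16$ for large $c_0$. From $e^t\le1+t+t^2$ for $|t|\le1$ we get
$$\E e^{\zeta|t_i|}\le2e^{3\omega\zeta}e^{9\omega\zeta^2}\le4e^{\zeta/16}.$$
The function $t^2e^{-\zeta t}$ decreases for $t\ge1/8$, so
$$\E(t_i')^2\le\tfrac1{64}e^{-\zeta/8}\,\E e^{\zeta|t_i|}\le\tfrac1{16}e^{-\zeta/16}.$$
Moreover, ${{\bf R}'}\trt M^{-1}{\bf R}'$ equals both $s^{-1}\sum_{S_2}w_ht'_ht''_h$ and $s^{-1}\sum_{S_2}w_h(t''_h)^2$. By the Cauchy--Schwarz inequality, used twice,
$$\max_i(t_i'')^2\le2\,{{\bf R}'}\trt M^{-1}{\bf R}'\le2s^{-1}\sum_{h\in S_2}w_h(t_h')^2 .$$
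Since $\E\,s^{-1}\sum_{S_2}w_h\le m+\omega$, Markov's inequality bounds by $8(m+\omega)e^{-\zeta/16}$ the probability that $M\succeq I/2$ and $\max_i|t_i''|>1/8$. The same argument applies with the two sets exchanged. Thus $\cal A$ fails with conditional probability at most
$$\frac1p+2me^{-1/(8\omega)}+16(m+\omega)e^{-1/(2304\omega)} .$$
For a large absolute constant $c_0$ this is at most $1/6$, which proves \eqref{eq:claim}.

On $\cal A$, let $r^l_i$, $i\in S_l$, be the coefficients with which $S_l$ absorbs the other set, and put
$$\vartheta_{i\pm}:=\frac14\sum_{l=1}^2 1_{\{i\in S_l\}}\,(\theta_{i\pm}\mp r^l_i).$$
Off $\cal A$ put $\boldsymbol\vartheta=\zero$. Since $\ub_{i+}-\ub_{i-}=w_i\ob_i$, the vector $\boldsymbol\vartheta$ is balanced, and it lies in $[0,1]^J$. By \eqref{eq:claim},
$$\tfrac56\big(\theta_j-\tfrac14\big)\le\tfrac2s\,\E\vartheta_j\le\theta_j+\tfrac14,\qquad\text{so}\qquad\big\|\tfrac2s\E\boldsymbol\vartheta-\tb\big\|_\infty\le\tfrac12 .$$
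Let $S$ be a uniformly random $p$-set containing $S_1\cup S_2$ if $|S_1\cup S_2|\le p$, and a uniformly random $p$-set otherwise. By symmetry $S$ is uniform, and $\tb^S:=\E[\boldsymbol\vartheta\mid S]$ is a plan with mean $\E\boldsymbol\vartheta$. Lemma \ref{le:exact} gives $\frac s2{\bf1}\in\cal K$, and Lemma \ref{le:plan} applies with $\gamma=1/16$.
\end{proof}

\section{Global Complexity Bounds}\label{sec:global}

A solution may have depth zero, so we compare the iterates with nearly optimal points of positive depth. We assume that there are $\hat\x\in\F$ and $G>0$ such that
\begin{equation}\label{eq:G}
\max\{f(\x^0),f(\hat\x)\}-f^*\le Gn\,\rho(\hat\x).
\end{equation}
For example, if $|\nabla f(\x)_i|\le G_0$ on $\F$ for all $i$ and some feasible point has depth $\rho_0>0$, then $G=G_0/\rho_0$ is admissible. The algorithm uses neither $\hat\x$ nor $G$.

\begin{theorem}\label{th:main}
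There is an absolute constant $c_1$ with the following property. Assume \eqref{eq:G}, let $0<\varepsilon\le1/2$, and put $\chi=\max\{1,m/(p\varepsilon)\}$. Then Algorithm 1 satisfies $\E f(\x^k)-f^*\le\varepsilon Gn$ as soon as the number $kpq/n$ of epochs is at least
\begin{enumerate}[\rm(i)]
\item $c_1^m\big(\log\frac1\varepsilon+\chi^m+\frac L{G\varepsilon}\chi^m\big)$, with no further assumption;
\item $c_1^m\big(\log\frac1\varepsilon+\chi^m+\frac L{G\varepsilon}\chi^{m-1}\big)$, if the columns of $A$ have unit norm;
\item $c_1\big(\log\frac1\varepsilon+\frac L{G\varepsilon}\big)$, if $p\ge c_1m\log(2m)/\varepsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $h_k=(\E f(\x^k)-f^*)/(Gn)$. This sequence is nonincreasing and $h_0\le\rho(\hat\x)\le1/2$, so we may assume $\varepsilon<\rho(\hat\x)$. Consider the levels $\eta=2^l\varepsilon<\rho(\hat\x)$, $l=0,1,\dots$. There are at most $\log_2(1/\varepsilon)$ of them, and the largest satisfies $h_0\le2\eta$.

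For a level $\eta$ put $\z=(1-t)\x^*+t\hat\x$ with $t=\eta/(4\rho(\hat\x))$. Convexity of $f$, \eqref{eq:G} and concavity of the depth give
$$f(\z)-f^*\le\eta Gn/4,\qquad\rho(\z)\ge\eta/4 .$$
Suppose that $\z$ is $(U,V)$-accessible, and define $\beta$ by $1/\beta=U+4LV/(\eta G)$. Then $\beta nLV\le\eta Gn/4$, and \eqref{eq:step} implies
$$h_{k+1}-\eta/2\le(1-\beta pq/n)(h_k-\eta/2).$$
So $\lceil n\log3/(\beta pq)\rceil$ iterations, which are at most $3/\beta$ epochs, lead from $h_k\le2\eta$ to $h_k\le\eta$. The total number of epochs needed is therefore at most
$$\sum_{\eta}\Big(3U+\frac{12LV}{\eta G}\Big).$$
At level $\eta=2^l\varepsilon$, Theorem \ref{th:small} with $\rho=\eta/4$ gives $U\le4800^m(1+2^{-l}\chi^m)$ and $V\le4800^m\chi^m$. For unit columns it gives $V\le4800^m\chi^{m-1}$. Summing over $l$ proves (i) and (ii). In case (iii), if $c_1\ge4c_0$, Theorem \ref{th:large} gives $U=V=16$ at every level.
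\end{proof}

For SVMs, condition \eqref{eq:G} always holds, with a constant that depends neither on the kernel nor on the sizes of the classes.

\begin{corollary}\label{co:svm}
Consider any instance of \eqref{eq:svm}, and let $L$ bound the eigenvalues of the principal submatrices of $Q$ of order $pq$. Run Algorithm 1 on it, with the bounds $\zero\le\x\le C\e$, $p\ge2$ and $\x^0=\zero$. For $0<\varepsilon\le1/2$ we have $\E f(\x^k)-f^*\le\varepsilon Cn$ after
$$O\Big(\log\frac1\varepsilon+\frac1{p\varepsilon}+\frac{LC}\varepsilon\Big)$$
epochs, with an absolute implied constant. With probability one, every limit point of $\{\x^k\}$ solves \eqref{eq:svm}.
\end{corollary}
\begin{proof}
Let $\x^*$ solve \eqref{eq:svm}. In the variables $\x/C$, both $L$ and $\tau$ are multiplied by $C^2$, and the feasible point $\x^*/2$ has depth $\hat\rho=\e\trt\x^*/(2Cn)$. By convexity $f(\x^*/2)\le0=f(\x^0)$. Since $Q\succeq0$, we have $-f^*\le\e\trt\x^*=2Cn\hat\rho$. Thus \eqref{eq:G} holds with $G=2C$. Apply Theorem \ref{th:main}(ii) with $m=1$ and accuracy $\varepsilon/2$. Finally, $f(\x^k)-f^*$ is nonnegative and nonincreasing, and its mean tends to zero, so it tends to zero almost surely.
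\end{proof}

In general the depth can be small because a few columns of $A$ dominate the others. This is remedied by sharing the corresponding variables among several processes.

\begin{corollary}\label{co:any}
In problem \eqref{eq:problem}, let $A$ be any matrix of rank $m$. Suppose that $\hat\x\in\F\cap[\rho_0,1-\rho_0]^n$ with $\rho_0>0$, and let $\Delta:=\max\{f(\x^0),f(\hat\x)\}-f^*>0$. There is a reformulation with at most $2n$ variables, determined by $A$ alone, such that the following holds for $0<\varepsilon\le1$. If
$$p\ge2c_1m\log(2m)/(\varepsilon\rho_0),$$
then Algorithm 1, applied to the reformulation, has expected error at most $\varepsilon\Delta$ after $O\big(\log\frac2{\varepsilon\rho_0}+\frac{nL}{\varepsilon\Delta}\big)$ epochs, with an absolute implied constant.
\end{corollary}
\begin{proof}
Apply Lemma \ref{le:lewis} to the columns of $A$, and let $\ub_i=H^{-1}\ab_i$. Replace $x_i$ by the average of $n_i=\max\{1,\lceil n\|\ub_i\|/m\rceil\}$ new variables in $[0,1]$, and multiply the equality constraints by $\frac nmH^{-1}$. There are $n'=\sum_in_i\le2n$ variables. The new columns $\ab'=n\ub_i/(mn_i)$ have norm at most one and satisfy $\sum\ab'{\ab'}\trt/\|\ab'\|=\frac nmI$.

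Represent $\x^0$ and $\hat\x$ by equal copies. Then $\rho(\hat\x)\ge\rho_0n/n'\ge\rho_0/2$, and \eqref{eq:G} holds with $G=2\Delta/(n'\rho_0)$. Averaging increases neither $\|\db\|$ nor $\|\db\|_0$, so \eqref{eq:L} is preserved. Apply Theorem \ref{th:main}(iii) with accuracy $\varepsilon\rho_0/2$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Let $n$ be divisible by $m+1$, and divide the variables into $m+1$ \emph{types} of equal size. Let $\ob_0,\dots,\ob_m\in\R^m$ be the unit vertices of a regular simplex centered at the origin. Give each variable of type $h$ the column $\ob_h$, and take $\bb=\zero$ and $\x^0=\zero$. Then $A\db=\zero$ means that the components of $\db$ have the same sum on all types.

For a set $\Gamma$ of variables put $\mu(\x)=\sum_{i\notin\Gamma}x_i$. Given $\kappa>0$, define
$$f^{\rm quad}_\Gamma(\x)=\frac\kappa2\mu(\x)^2-\e\trt\x,\qquad f^{\rm lin}_\Gamma(\x)=(m+2)\mu(\x)-\e\trt\x .$$
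Since $\sum_h\ob_h\ob_h\trt=\frac{m+1}mI$, we have $\rho(\x^*/2)=\e\trt\x^*/(2n)$. As in Corollary \ref{co:svm}, all these instances satisfy \eqref{eq:G} with $G=2$. Condition \eqref{eq:L} holds with $L=\kappa pq$ in the quadratic case and with any $L\ge0$ in the linear case.

For $m=1$ the two types are the two classes, and $Cf^{\rm quad}_\Gamma(\x/C)$ is the objective of \eqref{eq:svm} for the linear kernel. The inputs are the scalars $0$ for $i\in\Gamma$ and $y_i\sqrt{\kappa/C}$ for $i\notin\Gamma$.

\begin{theorem}\label{th:lower}
Let $p\ge m+1$, $\kappa>0$, $0<\varepsilon\le1/8$, and
$$t^*:=\tfrac14\big(1-(1-4\varepsilon)^{p/m}\big)^{-m}.$$
Let $n$ be large enough in terms of $m,p,\kappa,\varepsilon$, let $pq\le n$, and let $kpq/n\le t^*$. In each of the following situations there is a set $\Gamma$ for which $\E f(\x^k)-f^*>2\varepsilon n$.
\begin{enumerate}[\rm(a)]
\item $f=f_\Gamma^{\rm quad}$ and the blocks are drawn as in {\bf S.1}. Each step is any sum of vectors in $\ker A$, one supported on each block, that keeps the iterate feasible and keeps $f\le f(\x^0)$.
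\item $f=f_\Gamma^{\rm lin}$ and the steps follow {\bf S.2}--{\bf S.4} with any $\tau\ge0$. The $q$ disjoint blocks of size $p$ of each iteration come from any deterministic or random schedule that does not depend on $\Gamma$.
\end{enumerate}
Moreover, $t^*\ge\frac14\big(\frac m{4p\varepsilon}\big)^m$, and $t^*\ge\frac14e^{\sqrt m}$ if $p\le m\log m/(16\varepsilon)$.
\end{theorem}
\begin{proof}
Put each variable in $\Gamma$ independently with probability $4\varepsilon$. It suffices to prove the inequality on average over $\Gamma$. Below, the constants in $O(\cdot)$ depend only on $m,p,\kappa,\varepsilon$.

Let $n_h$ be the number of variables of type $h$ in $\Gamma$. Setting $\min_hn_h$ of them to one in each type gives a feasible point with $\mu=0$. Hence
\begin{equation}\label{eq:opt}
\E(-f^*)\ge(m+1)\,\E\min_hn_h\ge4\varepsilon n-O(\sqrt n).
\end{equation}

Call a block \emph{complete} if it contains a variable of $\Gamma$ of every type. Let $Y$ be the sum of $|P\cap\Gamma|$ over the complete blocks $P$ of the first $k$ iterations. Let $Z$ be the sum of the absolute changes of the variables outside $\Gamma$ during these iterations. We claim that
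\begin{equation}\label{eq:YZ}
-f(\x^k)\le\e\trt\x^k\le Y+(m+1)Z .
\end{equation}
In a complete block, each variable of $\Gamma$ increases by at most one, and the other changes are counted in $Z$. In a block that is not complete, some type has no variable of $\Gamma$. The total change on the block is $m+1$ times the change on that type, and the latter is counted in $Z$. This proves \eqref{eq:YZ}.

Consider a block with $p_h$ variables of type $h$, and one of its variables, say of type $0$. The block is independent of $\Gamma$. So the probability that this variable is in $\Gamma$ and the block is complete equals
$$4\varepsilon\prod_{h=1}^m\big(1-(1-4\varepsilon)^{p_h}\big)\le4\varepsilon\big(1-(1-4\varepsilon)^{p/m}\big)^m=\frac\varepsilon{t^*}.$$
Here we used the inequality of arithmetic and geometric means and the fact that $t\mapsto1-(1-4\varepsilon)^t$ is concave and increasing. Therefore $\E Y\le kpq\,\varepsilon/t^*\le\varepsilon n$. It remains to bound $Z$.

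(a) From $f\le0$ we get $\mu\le\sqrt{2n/\kappa}$ at all iterates. The total decrease of the variables outside $\Gamma$ in one iteration is at most the sum of those that are selected. Its conditional mean is thus at most $\frac{pq}n\sqrt{2n/\kappa}$. Over the first $k$ iterations, the total increase equals the total decrease plus $\mu(\x^k)$. Hence $\E Z\le(2t^*+1)\sqrt{2n/\kappa}=O(\sqrt n)$.

(b) We show that $Z=0$. Suppose that $\mu(\x)=0$ and that $\db\in{\cal D}(\x,P)$ has $\mu(\db)>0$. Let $t$ be the common sum of $\db$ on the types. Let $t_h$ be its sum on the variables of type $h$ in $\Gamma$, and put $t'=\min_ht_h$. The components of $\db$ outside $\Gamma$ are nonnegative, so $t'\ge t-\mu(\db)$. Therefore
$$f(\x+\db)-f(\x)=(m+2)\mu(\db)-(m+1)t>-(m+1)t' .$$
If $t'\le0$, then $\db$ is worse than the zero step. If $t'>0$, set the components outside $\Gamma$ to zero and multiply those of type $h$ in $\Gamma$ by $t'/t_h$. The new vector lies in ${\cal D}(\x,P)$, is no longer than $\db$, and changes $f$ by $-(m+1)t'$. In both cases $\db$ is not optimal in {\bf S.2}. By induction, the variables outside $\Gamma$ stay at zero.

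In both situations, \eqref{eq:opt} and \eqref{eq:YZ} give $\E(f(\x^k)-f^*)\ge3\varepsilon n-O(\sqrt n)>2\varepsilon n$ for large $n$.

Finally, Bernoulli's inequality gives $1-(1-4\varepsilon)^{p/m}\le4\varepsilon p/m$. If $p\le m\log m/(16\varepsilon)$, then $(1-4\varepsilon)^{p/m}\ge e^{-8\varepsilon p/m}\ge m^{-1/2}$, and $(1-m^{-1/2})^m\le e^{-\sqrt m}$.
\end{proof}

Theorem \ref{th:lower} has three consequences.
\begin{itemize}
\item By (a) with $m=1$, the term $1/(p\varepsilon)$ in Corollary \ref{co:svm} is necessary. For fixed $p$ and $q$ this holds with $LC=\kappa pq$ arbitrarily small, and it cannot be avoided by changing the subproblems or the stepsizes of a descent method.
\item By (b), the term $\chi^m$ in Theorem \ref{th:main} is sharp up to a factor $c^m$, with $c$ absolute. For fixed $m$, $p$ and $L/G$, and unit columns, the worst-case number of epochs over all $n$ is $\Theta(\varepsilon^{-m})$.
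\item Again by (b), the block size in Theorem \ref{th:main}(iii) cannot be lowered by more than a constant factor.
\end{itemize}
We do not claim that the terms containing $L$ are optimal. Rules that compose the blocks by looking at the gradient or at the current point are not covered by the lower bounds.

\section{Practical Algorithmic Realizations}\label{sec:practical}

The plans of Section \ref{sec:construction} serve only in the analysis. An implementation draws the blocks and solves the subproblems. We describe three choices for problem \eqref{eq:svm} with $K_{rr}\le1$, writing $\lambda=1/(Cn)$ for the regularization parameter.

With $p=2$, $q=1$ and $\tau=0$ we may take $L=2$. Random SMO then reaches expected error $\varepsilon Cn$ in $O((n+1/\lambda)/\varepsilon)$ analytic steps. For fixed $C$ and large $n$, Theorem \ref{th:lower}(a) shows that the order $n/\varepsilon$ is exact. With a linear kernel one maintains the weight vector, and a step reads only the two selected samples.

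With $p=2$ and $q>1$ we obtain a randomized counterpart of the PARSMO algorithm of \cite{MPS}, with a proximal term and no search for violating pairs. It needs $O(n(1+LC)/(q\varepsilon))$ iterations, where one may take $L=\min\{2q,\lambda_{\max}(Q)\}$. The guarantee improves linearly in $q$ as long as $LC$ stays of the same order. As in the uncoupled case, strongly correlated samples limit this gain.

With $p\ge1/\varepsilon$ each process solves a small SVM-type problem, and $O(\log(1/\varepsilon)+LC/\varepsilon)$ epochs suffice. At this block size, which does not depend on the number of samples, the equality constraint affects the bound only through a constant. The constants in our proofs have not been optimized, and we report no numerical experiments.

\end{document}
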